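# Randomized Online Evaluation of $k$ Expensive Predicates

Claude

*Autonomous unpublished manuscript*

**Abstract**

A query that joins $k$ relations and applies an expensive predicate to each must find the joined tuples on which all $k$ predicates hold. We compare the total cost of its evaluations with the cost of the cheapest set of evaluations that proves the answer. Feder, Motwani, O'Callaghan, Panigrahy and Thomas showed that the best deterministic ratio is $k$ and that no randomized ratio is below $\frac{k+1}{2}$. They asked where in between the truth lies.

We show that randomization saves a constant fraction of $k$. For every hypergraph with at most $k$ vertices per hyperedge and arbitrary costs, there is a randomized algorithm with expected ratio at most $0.636k+0.683$. This algorithm is not efficient, and known hardness results indicate that it cannot be. For $k$-partite hypergraphs, which are the ones that arise from joins, we obtain ratio $0.86k$ in polynomial time. For chain joins and balanced hypergraphs we obtain the optimal ratio $\frac{k+1}{2}$ in polynomial time. This includes ratio $1.5$ for all bipartite graphs, where the best published bound was $1+\sqrt2/2$. All three bounds concern the "sum" objective, with the input fixed before the random choices are made. We do not reach $\frac{k+1}{2}$ for general hypergraphs.

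**Classification:** Online Algorithms, Query Optimization

## 1 Introduction

When a predicate calls a classifier, compares two images, or contacts a remote site, evaluating it can cost far more than computing the join in which it appears [5, 15]. Suppose that a query joins tables of patients, scans and laboratory samples, and tests one expensive predicate on each. A single negative test on a patient eliminates every joined tuple involving that patient. A positive test eliminates nothing. The query engine must choose its tests without knowing which will be negative.

Feder *et al.* [10], following Laber *et al.* [17], formalize this as the Dynamic $k$-partite Ordering Problem. It is an instance of the priced information model of Charikar *et al.* [8], whose deterministic theory is well developed [9]. The deterministic ratio for the ordering problem is exactly $k$, and the randomized ratio is at least $\frac{k+1}{2}$ [10]. Randomized ratios below $k$ are given in [10] for special classes, such as forests, complete $k$-partite hypergraphs, and certain hypergraphs with a perfect flow. Carmo *et al.* [6] obtain $1+\sqrt2/2$ for all bipartite graphs. The same constant is the best published bound for the related problem of finding a minimum spanning tree under uncertainty [12, 20]. For $k\ge3$ we know of no published bound below $k$ that holds for all $k$-partite hypergraphs. Whether such bounds exist, and whether $1.5$ is attainable for bipartite graphs, is asked in [10].

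### 1.1 Problem Statement

We are given a hypergraph $G=(V,E)$ whose hyperedges have at most $k$ vertices, and a rational cost $w(v)\ge0$ for each vertex. An *input* $\sigma$ assigns "true" or "false" to every vertex. Querying $v$ reveals $\sigma(v)$ at cost $w(v)$. A set $S\subseteq V$ is a *certificate* for $\sigma$ if every hyperedge either has a false vertex in $S$ or is contained in $S$. An algorithm must continue until the queried vertices form a certificate. In the "sum" problem, it pays the total cost of its queries.

Write $w(S)=\sum_{v\in S}w(v)$, and let $\mathrm{OPT}(\sigma)$ be the least cost of a certificate for $\sigma$. A randomized algorithm has *ratio* $\rho$ if its expected cost is at most $\rho\cdot\mathrm{OPT}(\sigma)$ for every fixed $\sigma$. Our algorithms always finish with a certificate, so only their cost is random. In counting running time, we allow sampling from an explicit rational distribution as one step.

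The hypergraph is *$k$-partite* if $V$ is given as a disjoint union $V_1\cup\dots\cup V_k$ and each hyperedge has at most one vertex in each part. It is a *chain join* if there are relations $J_i\subseteq V_i\times V_{i+1}$ such that the hyperedges are all the sets $\{v_1,\dots,v_k\}$ with $(v_i,v_{i+1})\in J_i$ for $1\le i<k$. Bipartite graphs, complete $k$-partite hypergraphs and $k$-matchings (disjoint hyperedges of size $k$) are chain joins.

### 1.2 Summary of Results

In Section 3 we prove our main result: every hypergraph admits ratio $0.636k+0.683$. For $k=3$ the same proof gives $2.15$, against the lower bound of $2$. The algorithm repeatedly guesses a certificate, but it queries a vertex only when that vertex has appeared in two guesses. Repeatedly querying a certificate for some consistent input is the classical argument of Blum and Impagliazzo [4], and drawing the guess from a posterior distribution goes back to Thompson [21]. The new ingredients are the wait for a second appearance and its analysis.

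When all vertices are false, the problem is vertex cover. Assume the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Then no polynomial-time algorithm has ratio $k-\epsilon$ on all hypergraphs [16], so efficient algorithms must use some structure. In Section 4 we use the $k$ parts to obtain ratio $0.86k$ in polynomial time. As in Lovász's theorem on covers [1, 18], we treat the parts differently and at random.

In Section 5 we achieve $\frac{k+1}{2}$ in polynomial time on a class that contains all chain joins and all balanced hypergraphs. This is optimal, and it settles the bipartite sum problem. Bampis *et al.* [2] have also combined query probabilities with vertex covers, for a different problem in which the input distribution is known. Section 6 lists what remains open.

## 2 Preliminaries

Suppose that the set $Q$ has been queried. A hyperedge $e$ is *open* if it has no false vertex in $Q$ and is not contained in $Q$. The algorithm is finished exactly when no hyperedge is open. The *residual hypergraph* $G_Q$ has vertex set $V\setminus Q$ and a hyperedge $e\setminus Q$ for each open $e$. It depends on the answers as well as on $Q$.

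**Lemma 1** *If $\sigma$ agrees with the answers on $Q$ and $S$ is a certificate for $\sigma$, then $S\setminus Q$ is a vertex cover of $G_Q$.*

PROOF: Let $e$ be open. If $e\subseteq S$, then $S$ contains the nonempty set $e\setminus Q$. Otherwise $S$ contains a false vertex of $e$, and this vertex is not in $Q$ because $e$ is open. ■

The next lemma is the usual minimax principle [22].

**Lemma 2** *Fix $G$, $w$ and $\rho$. Suppose that for every distribution $\mu$ on inputs, some algorithm has expected cost at most $\rho\cdot\mathbf E_{\sigma\sim\mu}\mathrm{OPT}(\sigma)$ when $\sigma\sim\mu$. Then some randomized algorithm has ratio $\rho$.*

PROOF: Consider the finite zero-sum game in which one player picks a decision tree that always ends with a certificate, and the other picks $\sigma$. The first player pays the cost of the tree on $\sigma$ minus $\rho\cdot\mathrm{OPT}(\sigma)$. By hypothesis, the value of the game is at most $0$. An optimal mixed strategy for the first player is the required algorithm. ■

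For efficient algorithms we need a constructive substitute. Let

$$P_Q=\Big\{x\in[0,1]^{V\setminus Q}:\ \sum_{v\in e}x_v\ge1\text{ for every hyperedge }e\text{ of }G_Q\Big\}.$$

By Lemma 1, $P_Q$ contains the indicator vector of $S\setminus Q$ for every certificate $S$ of the actual input. The following is a standard use of the ellipsoid method [7, 13].

**Lemma 3** *Let $\mathcal H$ be a family of rational affine functions, each with encoding length polynomial in the size of the instance. Suppose that for any rational $x\in P_Q$ we can find, in polynomial time, some $h\in\mathcal H$ with $h(x)\le0$. Then in polynomial time we can find $h_1,\dots,h_s\in\mathcal H$ and probabilities $\pi_1,\dots,\pi_s$ such that $\sum_j\pi_jh_j(z)\le0$ for all $z\in P_Q$.*

PROOF: See Appendix. ■

## 3 Randomized Algorithm for Sum on $k$-sets

We first recall the lower bound.

**Theorem 1 (Feder *et al.* [10])** *No randomized algorithm has ratio below $\frac{k+1}{2}$ on $k$-matchings with unit costs.*

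By Lemma 2, for an upper bound we may assume that the input is drawn from a known distribution $\mu$. No independence between vertices is assumed. Fix a cheapest certificate $S(\sigma)$ for each input $\sigma$.

The algorithm keeps marks on the vertices, initially none. It runs for $2k$ phases, each consisting of three steps.

1. Draw $\sigma'$ from $\mu$ conditioned on the answers received so far.
2. Add one mark to every unqueried vertex of $S(\sigma')$.
3. Query every unqueried vertex that now has two marks.

If the answers ever have probability zero under $\mu$, the algorithm queries all remaining vertices.

Querying at the first mark would need only $k$ phases. However, a vertex that is rarely in the certificate could then be queried with about $k$ times the probability that it is needed. Under the rule above such a vertex is seldom marked twice. Its probability of being needed may grow as answers arrive, and the analysis must allow for this.

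Define

$$B_n(x)=1-(1-x)^n,\qquad A_0=0,\qquad A_{n+1}=\max_{0\le x\le1}\big[B_n(x)+A_n(1-x)\big],$$

with $B_0=0$. Let $\lambda=1.1461\ldots$ be the positive root of $e^\lambda=\lambda+2$, and let $\beta=e^{-\lambda}=0.31784\ldots$

**Theorem 2** *For every hypergraph with at most $k$ vertices per hyperedge and arbitrary costs, there is a randomized algorithm for the sum problem with ratio*

$$A_{2k}\ \le\ 2\beta k+1-\beta\ <\ 0.636k+0.683 .$$

PROOF: We first show that the algorithm finishes. Suppose that $e$ is open after the last phase. Then it was open at the start of every phase. By Lemma 1 applied to $\sigma'$, every phase added a mark to some vertex of $e$. So $e$ received at least $2k$ marks. It has at most $k$ vertices, and no vertex receives more than two marks. Hence every vertex of $e$ has two marks and has been queried, a contradiction.

We next bound the probability that a fixed vertex $v$ is queried when $\sigma\sim\mu$. Let $H_j$ be the record of all samples and answers in the first $j$ phases, and let

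$$x_j=\Pr[v\in S(\sigma)\mid H_j].$$

The samples depend on $\sigma$ only through the answers. Therefore the distribution of $\sigma$ given $H_j$ is $\mu$ conditioned on the answers. The sample $\sigma'$ of phase $j+1$ has this same distribution and is independent of $\sigma$ given $H_j$. It follows that

$$\Pr[v\in S(\sigma')\mid H_j]=x_j,\qquad \mathbf E[x_{j+1}\mid H_j,\sigma']=x_j. \tag{1}$$

The second identity holds although the queries of phase $j+1$ depend on $\sigma'$. It is the tower property, together with $\Pr[v\in S(\sigma)\mid H_j,\sigma']=x_j$.

After phase $j$, define

$$Z_j=\begin{cases}1&\text{if }v\text{ has two marks},\\ B_{2k-j}(x_j)&\text{if }v\text{ has one mark},\\ A_{2k-j}\,x_j&\text{if }v\text{ has no mark}.\end{cases}$$

We claim that $\mathbf E[Z_{j+1}\mid H_j]\le Z_j$. Write $x=x_j$ and $n=2k-j-1$. The number of marks on $v$ after phase $j+1$ is determined by $H_j$ and $\sigma'$. Given that number, $Z_{j+1}$ is a concave function of $x_{j+1}$. By (1) and Jensen's inequality, we may therefore replace $x_{j+1}$ by $x$. There are three cases.

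- If $v$ has two marks, then $Z_{j+1}=Z_j=1$.
- If $v$ has one mark, the expectation is at most $x+(1-x)B_n(x)=B_{n+1}(x)=Z_j$.
- If $v$ has no mark, the expectation is at most $xB_n(x)+(1-x)A_nx\le A_{n+1}x=Z_j$.

This proves the claim. Since $A_0=B_0=0$, the variable $Z_{2k}$ is the indicator that $v$ is queried. Thus

$$\Pr[v\text{ is queried}]\le Z_0=A_{2k}\Pr[v\in S(\sigma)].$$

Multiplying by $w(v)$ and summing over $v$ bounds the expected cost by $A_{2k}\,\mathbf E\,\mathrm{OPT}(\sigma)$. Lemma 2 now gives a randomized algorithm with ratio $A_{2k}$.

It remains to estimate $A_n$. Put $b=\lambda+1$, so that $\beta(b+1)=1$. We show that

$$B_n(x)\le\beta+\beta(n+b)x\qquad(0\le x\le1). \tag{2}$$

This is clear for $n=0$. If $(n+b)x\ge b$, the right side is at least $1$. Otherwise $1-x>n/(n+b)$, and so

$$\tau:=-n\ln(1-x)\le\frac{nx}{1-x}\le(n+b)x .$$

The tangent to $e^{-\tau}$ at $\lambda$ gives $e^{-\tau}\ge\beta(b-\tau)$. Hence $B_n(x)=1-e^{-\tau}\le\beta+\beta\tau$, which proves (2).

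If $A_n\le\beta(n+b)$, then (2) gives

$$A_{n+1}\le\max_x\big[\beta+\beta(n+b)x+\beta(n+b)(1-x)\big]=\beta(n+1+b).$$

By induction, $A_n\le\beta(n+b)=\beta n+1-\beta$ for all $n$. ■

The bound is below $k$ for every $k\ge2$. For small $k$ it is better to evaluate the recurrence. We have $A_1=0$ and $A_2=1$, and for $n\ge2$

$$A_{n+1}=1+\Big(1-\frac1n\Big)A_n\Big(\frac{A_n}{n}\Big)^{1/(n-1)}.$$

This gives ratios below $1.54$, $2.15$ and $2.77$ for $k=2,3,4$. The lower bounds are $1.5$, $2$ and $2.5$.

The proof uses nothing about conjunctions except Lemma 1. Suppose more generally that the vertices take values in a finite set, that each hyperedge carries its own function of its at most $k$ values, and that we must determine all these functions. Call a hyperedge open while its function is undetermined. Every certificate has an unqueried vertex in each open hyperedge, since otherwise the answers would already determine that function. So Theorem 2 holds in this setting too. In particular, it applies to any Boolean combination of $k$ expensive predicates over a join.

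## 4 Polynomial-Time Algorithm for Sum on $k$-partite Hypergraphs

The algorithm of Section 3 needs cheapest certificates and the solution of an exponentially large game. For $k$-partite hypergraphs we can work with fractional covers instead. We begin with a reweighted form of the deterministic algorithm in [10], which follows Bar-Yehuda and Even [3].

**Lemma 4** *Suppose that each unqueried vertex has a size $\theta_v>0$, and that every hyperedge of $G_Q$ has total size at most $R$. Then a deterministic polynomial-time algorithm finishes at cost at most $\sum_{v\in S\setminus Q}w(v)R/\theta_v$, for every certificate $S$ of the input.*

PROOF: Give each unqueried vertex a balance of $w(v)/\theta_v$. While some hyperedge is open, let $\delta$ be the smallest balance among its unqueried vertices. Subtract $\delta$ from the balances of all these vertices, and query those whose balance is now zero. Each iteration queries at least one vertex.

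The cost of a queried vertex is $\theta_v$ times the amount subtracted from its balance. So the total cost is at most $R\sum\delta$. By Lemma 1, each iteration subtracts $\delta$ from the balance of some vertex of $S\setminus Q$. Hence $\sum\delta\le\sum_{v\in S\setminus Q}w(v)/\theta_v$. ■

**Theorem 3** *For every $k\ge2$, the sum problem on $k$-partite hypergraphs with arbitrary costs has a randomized polynomial-time algorithm with ratio $0.86k$.*

PROOF: Put $\rho=0.86k$, $m=\lfloor k/2\rfloor$ and $p=m/k$, so that $\frac13\le p\le\frac12$. Let $t$ be $\sqrt p$ rounded up to a multiple of $10^{-3}$, and let

$$c=1-p(1-t).$$

The concave function $p-p^{3/2}$ exceeds $0.1408$ at both $\frac13$ and $\frac12$. Therefore $c\le0.8597$. The inequality $p\le t^2$ is equivalent to

$$p+\frac{(1-p)t}{1+t}\le t. \tag{3}$$

We prove, by induction on $|V\setminus Q|$, that the algorithm can finish at expected cost at most $\rho\,w(S\setminus Q)$, for every consistent input and every certificate $S$ for it. If no hyperedge is open, it stops. Otherwise, let $z\in P_Q$ be the indicator vector of $S\setminus Q$. We describe two kinds of action. Each has an affine function $h$ such that the expected remaining cost is at most $\rho\,w(S\setminus Q)+h(z)$.

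The first kind queries one vertex $v$ and continues recursively. By induction we may take

$$h(z)=w(v)(1-\rho z_v).$$

The second kind finishes the instance. It is specified by numbers $u_v\in[0,1]$, all multiples of $10^{-4}$, such that $\sum_{v\in e}u_v\ge ck$ for every hyperedge $e$ of $G_Q$. Choose $m$ of the $k$ parts uniformly at random. Call them *low* and the others *high*. Set $\theta_v=1-u_v$ in the low parts and $\theta_v=1/t-u_v$ in the high parts. These sizes are nonnegative. A hyperedge has at most one vertex in each part, so its total size is at most

$$m+\frac{k-m}{t}-ck=\frac{ck(1-t)}{t}=:R .$$

Query every vertex $v$ in a low part that has $u_v>t$. The remaining sizes are positive, and we finish by Lemma 4. Each part is low with probability $p$. The expected cost is therefore at most $\sum_vw(v)(\alpha_v+\gamma_vz_v)$, where

$$(\alpha_v,\gamma_v)=\begin{cases}\Big(0,\ \dfrac{pR}{1-u_v}+\dfrac{(1-p)R}{1/t-u_v}\Big)&\text{if }u_v\le t,\\[2ex] \Big(p,\ \dfrac{(1-p)R}{1/t-u_v}\Big)&\text{if }u_v>t.\end{cases}$$

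So for this action we may take

$$h(z)=\sum_vw(v)\big(\alpha_v+\gamma_vz_v-\rho z_v\big).$$

We now show that every $x\in P_Q$ has an action with $h(x)\le0$. If some $x_v\ge1/\rho$, we query $v$. Otherwise let $u_v$ be $ckx_v$ rounded up to a multiple of $10^{-4}$. Then $u_v\le1$, and $u$ specifies an action of the second kind. We check that $\alpha_v+\gamma_vx_v\le\rho x_v$ for each $v$.

Suppose that $u_v\le t$. Then $\alpha_v=0$, and $\gamma_v$ is largest when $u_v=t$. By (3),

$$\gamma_v\le\frac{ck}{t}\Big(p+\frac{(1-p)t}{1+t}\Big)\le ck\le\rho .$$

Suppose instead that $u_v>t$. Since $x_v\le u_v/(ck)$,

$$\alpha_v+\gamma_vx_v\le p+\frac{(1-p)(1-t)u_v}{1-tu_v}.$$

The right side is convex in $u_v$. It is at most $t$ at $u_v=t$ by (3), and it equals $1$ at $u_v=1$. Hence it is at most $u_v$ throughout $[t,1]$. Moreover $ckx_v>t-10^{-4}>\frac12$, so

$$u_v\le ckx_v+10^{-4}\le1.0002\,ckx_v\le\rho x_v .$$

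The functions $h$ have polynomial encoding length, because $t$ and the $u_v$ lie on fixed grids. Lemma 3 therefore gives, in polynomial time, a distribution on actions with $\mathbf E\,h(z)\le0$ for every $z\in P_Q$. The algorithm draws its action from this distribution, which completes the induction. It takes at most $|V|$ actions in all. ■

For even $k$, the constant before rounding is $c=\frac12+\frac{\sqrt2}{4}$. At $k=2$ this gives the value $1+\sqrt2/2$ of [6], which we improve next.

## 5 Optimal Algorithm for Sum on Chain Joins

Call $G$ *integral* if, for every $Q$ and all answers on $Q$, the polytope $P_Q$ is the convex hull of the indicator vectors of the vertex covers of $G_Q$.

**Theorem 4** *The sum problem on integral hypergraphs with at most $k$ vertices per hyperedge and arbitrary costs has a randomized polynomial-time algorithm with ratio $\frac{k+1}{2}$. The algorithm uses at most $k$ querying phases.*

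PROOF: We show by induction on $r$ that, if every hyperedge of $G_Q$ has at most $r$ vertices, the algorithm can finish in $r$ phases at expected cost at most $\frac{r+1}{2}w(S\setminus Q)$. Here $S$ is any certificate of the input. For $r=0$ there is nothing to do.

For $r\ge1$, an action queries a vertex cover $C$ of $G_Q$ and continues recursively. Every hyperedge that stays open loses a vertex. Let $z$ be the indicator vector of $S\setminus Q$. By induction, the expected remaining cost is at most

$$w(C)+\frac r2\,w\big(S\setminus(Q\cup C)\big)=\frac{r+1}{2}\,w(S\setminus Q)+h_C(z),$$

where

$$h_C(z)=\sum_{v\in C}w(v)\Big(1-\frac{rz_v}{2}\Big)-\frac12\sum_{v\notin Q}w(v)z_v .$$

By Lemma 3 it suffices, given $x\in P_Q$, to find a cover $C$ with $h_C(x)\le0$. Define

$$f_v=\begin{cases}\dfrac{x_v}{2-rx_v}&\text{if }x_v\le\dfrac2{r+1},\\[1.5ex] 1&\text{otherwise.}\end{cases}$$

In both cases $0\le f_v\le1$ and

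$$f_v\Big(1-\frac{rx_v}{2}\Big)\le\frac{x_v}{2}. \tag{4}$$

We claim that $f\in P_Q$. A hyperedge containing a vertex of the second case is covered by that vertex. In the first case,

$$f_v-\Big(2x_v-\frac1r\Big)=\frac{2(rx_v-1)^2}{r(2-rx_v)}\ge0 .$$

So a hyperedge $e$ with all its vertices in the first case has $\sum_{v\in e}f_v\ge2-|e|/r\ge1$. This proves the claim.

Now compute an extreme point of $P_Q$ that minimizes the linear function

$$y\mapsto\sum_vw(v)\Big(1-\frac{rx_v}{2}\Big)y_v .$$

Since $G$ is integral, this point is the indicator vector of a cover $C$. Its value is at most the value at $f$, which by (4) is at most $\frac12\sum_vw(v)x_v$. Thus $h_C(x)\le0$. ■

A hypergraph is *balanced* if its incidence matrix has no square submatrix of odd order with exactly two ones in every row and every column. Bipartite graphs and the hyper-forests of [10] are balanced.

**Theorem 5** *Chain joins and balanced hypergraphs are integral. On each of these classes, the optimal randomized ratio for the sum problem is exactly $\frac{k+1}{2}$, and it is achieved in polynomial time. In particular, the optimal ratio for bipartite graphs with arbitrary costs is $1.5$.*

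PROOF: See Appendix. ■

For chain joins the hyperedges need not be listed. The ellipsoid method uses $P_Q$ only through a separation procedure [13]. To separate, we compute for each unqueried vertex a shortest path through it, among the paths from $V_1$ to $V_k$ that avoid the known false vertices. The running time is thus polynomial in the size of the relations $J_i$, even when the join is exponentially larger.

## 6 Open Problems

The main remaining question is whether $\frac{k+1}{2}$ is achievable on every hypergraph. For large $k$ the best ratio lies between $0.5k$ and about $0.636k$, and for $k=3$ it lies between $2$ and $2.15$. For polynomial-time algorithms on $k$-partite hypergraphs the range is $\frac{k+1}{2}$ to $0.86k$. The known hardness of $k$-partite vertex cover is $\frac k2-\epsilon$ under the Unique Games Conjecture [14], so it does not exclude the lower end of this range.

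Our algorithms do not address the "max" problem of [10], in which each part has its own processor and the cost is the elapsed time. There, efficient algorithms are limited even for $k=2$. Assuming the Small Set Expansion Hypothesis, it is NP-hard to distinguish bipartite graphs with $n$ vertices per side that contain $K_{(1/2-\delta)n,(1/2-\delta)n}$ from those that contain no $K_{\delta n,\delta n}$ [19, Lemma 9]. Take the bipartite complement, with unit costs and all vertices false. The optimal max cost is at most $(\frac12+\delta)n$ in the first case and more than $(1-\delta)n$ in the second. Under that hypothesis, ratio $2-\epsilon$ in randomized polynomial time would thus imply $\mathrm{NP}\subseteq\mathrm{BPP}$. If running time is unrestricted, does randomization save a constant fraction of $k$ for the max problem?

## Appendix

**Lemma 3.** *Let $\mathcal H$ be a family of rational affine functions of polynomial encoding length. Suppose that for any rational $x\in P_Q$ we can find, in polynomial time, some $h\in\mathcal H$ with $h(x)\le0$. Then in polynomial time we can find a convex combination of members of $\mathcal H$ that is nonpositive on all of $P_Q$.*

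**Proof of Lemma 3.** Consider linear programs of the form

$$\max\{\,\eta:\ x\in P',\ \eta\le h(x)\text{ for all }h\in\mathcal H'\,\}. \tag{5}$$

Here $\mathcal H'\subseteq\mathcal H$ is nonempty, and $P'\supseteq P_Q$ is the unit cube cut by some of the hyperedge constraints. By Cramer's rule there is a $\delta>0$, of polynomial encoding length, such that the optimum of every such program is either at most $0$ or at least $\delta$.

Run the ellipsoid method on the system

$$x\in P_Q,\qquad h(x)\ge\delta\ \text{ for all }h\in\mathcal H .$$

For any rational $x$ we can produce a violated inequality. If $x\notin P_Q$, we use a constraint of $P_Q$. Otherwise we use the function $h$ supplied by the hypothesis. After polynomially many steps the method declares the system infeasible, and the inequalities produced during the run are infeasible by themselves [13]. They include a member of $\mathcal H$, because $P_Q$ contains the all-ones vector.

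Form (5) from these inequalities. Its optimum is less than $\delta$, and hence at most $0$. This program has polynomial size. In an optimal dual solution, the multipliers $\pi_j$ of the constraints $\eta\le h_j(x)$ sum to $1$ and satisfy $\sum_j\pi_jh_j(z)\le0$ for all $z\in P'$. ■

**Theorem 5.** *Chain joins and balanced hypergraphs are integral. On each of these classes, the optimal randomized ratio for the sum problem is exactly $\frac{k+1}{2}$, and it is achieved in polynomial time.*

**Proof of Theorem 5.** Both classes contain the $k$-matchings. By Theorems 1 and 4, it therefore suffices to prove integrality.

It is enough to show that each $x\in P_Q$ dominates a convex combination of covers, that is, to find a random cover $C$ with $\Pr[v\in C]\le x_v$ for all $v$. Indeed, a superset of a cover is a cover. So we can add each missing vertex to $C$ with a suitable probability and make all these inequalities equalities.

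If $G$ is balanced, the incidence matrix $M$ of $G_Q$ is a submatrix of that of $G$, and so it is balanced too. For a balanced $0/1$ matrix $M$, the polyhedron $\{x\ge0:Mx\ge\mathbf 1\}$ has only $0/1$ extreme points [11]. Each of its points thus dominates a convex combination of covers.

Let $G$ be a chain join. Form the layered directed graph on $V$ whose arcs are the pairs in the relations $J_i$, and delete the vertices known to be false. The open hyperedges are the paths from $V_1$ to $V_k$ that contain an unqueried vertex. Give length $x_v$ to each unqueried vertex and length $0$ to each remaining queried vertex. Let $d(v)$ be the least length of a path from $V_1$ to $v$, not counting $v$ itself, with $d(v)=\infty$ if there is no such path. Choose $\tau$ uniformly from $[0,1)$ and set

$$C=\{v\notin Q:\ d(v)\le\tau<d(v)+x_v\}.$$

Then $\Pr[v\in C]\le x_v$.

To see that $C$ is a cover, take an open hyperedge, and let $v_1,\dots,v_j$ be its unqueried vertices in order. We have

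$$d(v_1)=0,\qquad d(v_{i+1})\le d(v_i)+x_{v_i}.$$

Follow a shortest path to $v_j$, and then continue along the given hyperedge. The resulting path is an open hyperedge of length $d(v_j)+x_{v_j}$. Since $x\in P_Q$, this length is at least $1$.

So there is a first index $i$ with $d(v_i)+x_{v_i}>\tau$. By the displayed relations, $d(v_i)\le\tau$. Therefore $v_i\in C$. ■
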